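# Local Stability of the Two-Sample XOR Game Without Gradient Penalties, for Realizable Nondegenerate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsirigotis et al. asked for an adversarial objective that is locally stable on low-dimensional data without a gradient penalty. They wrote down a zero-sum XOR game with a two-sample discriminator, reduced it to a one-sample critic (XORGAN), and left its stability open. We show that the reduction loses a stability that the unreduced game has.

First, we find a conservation law for data in a subspace of sufficient codimension. It applies to every pair of losses that depend only on the outputs of a one-sample critic. From almost every initialization, gradient flow cannot then approach the data with bounded weights.

Second, we prove that simultaneous gradient descent/ascent on the unreduced game is Lyapunov stable at the flat discriminator and converges locally to the set of equilibria. This holds for smooth realizable models under explicit nondegeneracy conditions, in two settings. One has a bilinear discriminator on fixed features, and lets the generator move both along and off the data support. The other has an arbitrary smooth discriminator, and requires that a variation vanishing on the data detect all generator errors. There, convergence with exact gradients is exponential. For the Wasserstein-type version of the game, the variation need not vanish on the data. With minibatches and small square-summable steps, stability and convergence hold with high probability.

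## 1 Introduction

Generative Adversarial Networks (GAN) [1] are usually applied to data that lie near a low-dimensional set. For such data, gradient training can circle around the solution forever [4]. The established remedy is to penalize the critic's input gradient [4, 5, 6], but this can cost sample quality [7]. Tsirigotis, Hjelm, Courville and Mitkas [2] therefore looked for an objective that is stable by itself.

Their starting point was a game in which the discriminator decides whether two samples come from different distributions. Its optimal discriminator factors through a function of one sample. They built this factorization into the model, obtaining the non zero-sum XORGAN objectives, and showed that the Jacobian at the desired equilibria has real nonpositive eigenvalues. Asymptotic stability remained open.

We answer the underlying question in both directions.

- **No choice of losses stabilizes every one-sample critic** (theorem 3.1). The obstruction appears already for a translation generator, an affine critic and data of codimension two. It covers XORGAN.
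- **The original two-sample game is locally stable** under realizability and nondegeneracy conditions (theorems 3.3 and 3.4). These conditions hold in that same example. We use no penalty, weight constraint, added noise, momentum or separation of time scales.

### 1.1 Discussion on known stability guarantees

Nagarajan and Kolter [3] prove local stability of the ordinary GAN when nearby generators keep the support of the data, or under a strong condition on the critic. Mescheder et al. [4] remove this restriction by adding a gradient penalty, and Huang et al. [6] do the same for the relativistic loss. The latter two works study the *flat* equilibrium, where the critic vanishes near the data. We study the same equilibrium. Without a penalty, partial curvature stabilizes games in general position [8], so the ordinary GAN is stable on some singular problems. Our negative result says that no one-sample objective is stable on all of them.

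The closest work is that of Tong, Garipov and Jaakkola [9]. For generator losses quadratic in $Q-P$, they prove local convergence of the generator against a fixed pairwise discriminator for which the loss has a positive definite transverse Hessian. They extend this to discriminators assumed to keep that property. They also observe, on a finite sample space, that their zero-sum discriminator receives positive semi-definite updates. Wang et al. [10] study local stability of MMD GAN, whose kernel is positive semi-definite by construction.

At the flat discriminator this Hessian is zero, and at nearby equilibria it can be negative definite. Linearization therefore decides nothing, and arbitrarily small neighbourhoods can contain unstable equilibria. Our proofs control the joint nonlinear dynamics on a full neighbourhood, including runs in which the discriminator first pushes the generator away.

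## 2 Methodology

Discriminators of several samples have been used to compare distributions [11], to reduce mode dropping [12] and to score real samples against fake ones [13]. We use the XOR game of [2, eq. (2)]:

$$\min_Q\max_D\ \mathop{\mathbb E}_{P\times P}\log(1-D)+\mathop{\mathbb E}_{Q\times Q}\log(1-D)+\mathop{\mathbb E}_{P\times Q}\log D+\mathop{\mathbb E}_{Q\times P}\log D. \tag{1}$$

The data distribution $P$ has compact support $S\subset\mathbb R^d$, and need not have a density. The latent variable $Z$ has compact support, and $Q_\theta$ is the law of $G_\theta(Z)$. We write $D=1/(1+e^{2F_\psi})$, with $F_\psi(x,y)$ symmetric in $x,y$. Both $G$ and $F$ are smooth in parameters and inputs. Up to a constant, the value in (1) is $L=\Lambda-R$, where

$$\Lambda(\theta,\psi)=\iint F_\psi\,d(Q_\theta-P)^{\otimes2},\qquad R(\theta,\psi)=\iint\log\cosh F_\psi\;d(Q_\theta+P)^{\otimes2}. \tag{2}$$

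We call $L=\Lambda-R$ the *XOR game* and $L=\Lambda$ the *linear XOR game*. The second relates to the first as the Wasserstein loss relates to the original GAN loss. It has the form of the PairGAN-Z objective [9].

We work in the realizable case. Let $\mathcal M_G$ be a nonempty smooth submanifold, without boundary, of parameters with $Q_\theta=P$. For the XOR game let $\mathcal M_D=\{\psi:F_\psi=0\text{ on }S\times S\}$. For the linear game let $\mathcal M_D$ be the whole parameter space. Put $\mathcal M=\mathcal M_G\times\mathcal M_D$.

Since $\Lambda$ is quadratic in $Q_\theta-P$, it vanishes with its gradient whenever $\theta\in\mathcal M_G$. In the XOR game, $R\ge0$ vanishes on $\mathcal M$. So in both games $L$ and $\nabla L$ vanish on $\mathcal M$.

Write $w=(\theta,\psi)$ and $v=(-\nabla_\theta L,\nabla_\psi L)$. *Training* means either the flow $\dot w=v(w)$ or the simultaneous updates

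$$w_{t+1}=w_t+h_t\,(v(w_t)+\xi_t),\qquad h_t>0,\qquad \sum_th_t=\infty. \tag{3}$$

The step sizes are deterministic. The noise $\xi_t$ has conditional mean zero given the past, and $|\xi_t|\le\nu$ while $w_t$ is in a fixed neighbourhood of the equilibria considered. Minibatches of independent pairs of samples give such noise. Put $\eta^2=\nu^2\sum_th_t^2$, with $\eta=0$ for exact gradients and for the flow. Any fixed ratio of the two learning rates is covered by rescaling $\theta$, which preserves all our assumptions.

**Definition 2.1 (*Stable convergence*)**

Training is *stably convergent* at a compact set $K\subset\mathcal M$ if there are $h_*,\rho_*,\delta>0$, depending only on the model, with the following property. If $0<\rho\le\rho_*$, $\sup_th_t\le h_*$ and $\operatorname{dist}(w_0,K)\le\delta\rho$, then with probability at least $1-\eta^2/(\delta\rho)^2$,

$$\operatorname{dist}(w_t,K)\le\rho\ \text{ for all }t,\qquad\text{and}\qquad\operatorname{dist}(w_t,\mathcal M)\to0. \tag{4}$$

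With exact gradients, this says that $K$ is Lyapunov stable and that all nearby runs approach $\mathcal M$. Constant step sizes are then allowed. In all cases, (4) implies $Q_{\theta_t}\to P$ in Wasserstein distance.

## 3 Theoretical Results

### 3.1 An Obstruction for One-Sample Critics

Write $x=(x',x'')\in\mathbb R^{d-\ell}\times\mathbb R^\ell$, and let $P$ be supported on $\{x''=0\}$. Consider

$$G(z)=\big(G'_\vartheta(z),\,U\varphi_\vartheta(z)\big),\qquad C(x)=\tilde C_\omega(x',A^Tx''),\qquad U\in\mathbb R^{\ell\times j},\quad A\in\mathbb R^{\ell\times k}, \tag{5}$$

where one coordinate of $\varphi_\vartheta$ equals $1$. The generator trains $(\vartheta,U)$ and the critic trains $(\omega,A)$. This includes networks of any depth in which the generator ends, and the critic begins, with a fully connected affine layer.

We call a loss *penalty-free* if it is a continuously differentiable function of the values of $C$ on real and generated samples, or of expectations of such functions. It may combine any number of samples and may change with time. The two players may have unrelated losses.

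**Theorem 3.1 (*Conservation law for penalty-free losses*)**

Let $X=[A\ \ U]$ and $\Omega=\sqrt{\det X^TX}$. For any two penalty-free losses, $\Omega$ is constant under gradient flow and under alternating gradient steps of any sizes. For zero-sum losses it is nondecreasing under simultaneous steps. In each case, every sample generated at time $t$ satisfies

$$\operatorname{dist}(G(z),S)\ \ge\ \Omega_0\,/\,\|X_t\|^{\,j+k-1}. \tag{6}$$

If $\ell\ge j+k$, then $\Omega_0>0$ for almost every initialization. Such a run has unbounded weights or stays at a positive Wasserstein distance from $P$.

*Proof:* We have $A^Tx''=0$ on real samples and $A^Tx''=A^TU\varphi_\vartheta(z)$ on generated ones. So the losses depend on $(A,U)$ only through $A^TU$. Let $\Xi_C,\Xi_G$ be their gradients with respect to this product. The critic's gradient in $A$ is $U\Xi_C^T$, and the generator's gradient in $U$ is $A\Xi_G$. Steps of sizes $h$ and $h'$ therefore act by

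$$X\ \mapsto\ X\begin{pmatrix}I&-h'\Xi_G\\-h\Xi_C^T&I\end{pmatrix}.$$

The right factor has determinant $1$ if $hh'=0$. If $\Xi_C=-\Xi_G$, its determinant is $\det(I+hh'\Xi_G^T\Xi_G)\ge1$. For the flow, $\dot X=XB_t$ with $\operatorname{tr}B_t=0$, and Liouville's formula applies. Finally,
$$|U\varphi_\vartheta(z)|\ge\sigma_{\min}(X)\ge\Omega/\|X\|^{j+k-1}.\qquad\square$$

Conserved quantities of adjacent layers are familiar when a single loss is minimized [14], and [4] uses a conserved norm for a zero-sum GAN in one dimension. The quantity $\Omega$ requires no relation between the two losses.

**Example 3.2 (*Translations*)**

Let $P$ lie in $\mathbb R^{d-2}\times\{0\}$. Take $Z\sim P$, $G_\theta(z)=z+\theta$ and $C(x)=\langle\psi,\phi(x)\rangle$ with $\phi(x)=(1,x)$. This is (5) with $j=k=1$ and $\ell=2$. Whatever the penalty-free losses, gradient flow is not stably convergent at any compact set of parameters with $Q_\theta=P$. This applies to the XORGAN system [2, eq. (13)]. The generator might still converge while the critic diverges.

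### 3.2 Stability Analysis with Fixed Features

We now keep the features and change the head. Let $\phi:\mathbb R^d\to\mathbb R^k$ be smooth, and put

$$F_W(x,y)=\phi(x)^TW\phi(y),\qquad m(\theta)=\mathbb E_{Q_\theta}\phi-\mathbb E_P\phi. \tag{7}$$

Here $\psi=W$ ranges over all symmetric matrices, with the Frobenius norm, and $\Lambda=m^TWm$.

Let $\mathcal T=\operatorname{span}\phi(S)$ and $\mathcal N=\mathcal T^\perp$, with orthogonal projectors $\Pi_{\mathcal T}$ and $\Pi_{\mathcal N}$. Vectors in $\mathcal N$ are the combinations of features that vanish on the data. For the XOR game, $\mathcal M_D=\{W:\Pi_{\mathcal T}W\Pi_{\mathcal T}=0\}$. We assume the following for all $p\in\mathcal M_G$.

- **(A1)** $\mathcal M_G$ is compact, $\ker Dm(p)=T_p\mathcal M_G$, and the range $\mathcal E$ of $Dm(p)$ does not depend on $p$.
- **(A2)** If $\Pi_{\mathcal N}Dm(p)e=0$, then $\Pi_{\mathcal N}\,\partial_e[\phi(G_\theta(Z))]_{\theta=p}=0$ almost surely.

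The kernel condition is the generator's nondegeneracy condition in [4]. If $\mathcal M_G$ is a point, (A1) only says that $Dm$ is injective there. Condition (A2) says that a motion off the support, if seen by features vanishing on the data, is also seen in their means. Remark 5.2 shows that it is a condition of expressivity.

**Theorem 3.3 (*Stability of the XOR game, fixed features*)**

Under (A1) and (A2), training of the XOR game with discriminator (7) is stably convergent at $\mathcal M_G\times\{0\}$. With the same probability,

$$\sum_th_t\operatorname{dist}(\theta_t,\mathcal M_G)^4\le C\rho^2,\qquad\sum_th_t\,|\Pi_{\mathcal N}m(\theta_t)|^2\le C\rho,$$

with integrals for the flow. The constant $C$ depends only on the model.

In example 3.2 we have $m(\theta)=(0,\theta)$ and $\partial_e[\phi(G_\theta(z))]=Dm\,e$, so both assumptions hold. Thus, with the same data, generator and features, the flow of the XOR game is stably convergent and that of no penalty-free objective for the critic $\langle\psi,\phi\rangle$ is.

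### 3.3 Stability Analysis with Nonlinear Discriminators

Now let $F_\psi$ be arbitrary, and fix $w^*=(\theta^*,\psi^*)$ with $\theta^*\in\mathcal M_G$. We assume:

- **(B1)** $F_{\psi^*}=0$ on a neighbourhood of $S\times S$.
- **(B2)** $\mathcal M_D$ is a smooth submanifold near $\psi^*$. For every direction $f\notin T_{\psi^*}\mathcal M_D$, the derivative $\partial_fF_{\psi^*}$ is not identically zero on $S\times S$.
- **(B3)** For some $\beta\in T_{\psi^*}\mathcal M_D$, the Hessian of $\theta\mapsto\partial_\beta\Lambda(\theta,\psi^*)$ at $\theta^*$ is positive definite on the normal space of $\mathcal M_G$.

Conditions (B1) and (B2) follow [3, 4], and (B2) is vacuous for the linear game. Condition (B3) asks that one variation of the discriminator detect every error of the generator. Training does not need to know this variation.

**Theorem 3.4 (*Stability and exponential convergence, nonlinear discriminators*)**

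Consider either game under (B1)–(B3). Training is stably convergent at $\{w^*\}$, and with the same probability $w_t$ converges to a point $w_\infty\in\mathcal M$. For the flow, and for exact gradients with a constant step size, $|w_t-w_\infty|$ decays exponentially. The rate may depend on the run.

**Corollary 3.5 (*Trained features*)**

Let $F_\psi(x,y)=\phi_\omega(x)^TW\phi_\omega(y)$, where all of $\psi=(\omega,W)$ is trained, and let $\psi^*=(\omega^*,0)$. Define $m$ and $\mathcal N$ from $\phi_{\omega^*}$. The conclusions of theorem 3.4 hold in both of the following cases.

1. The game is the linear one, $P$ is arbitrary, and $\ker Dm(\theta^*)=T_{\theta^*}\mathcal M_G$.
2. The game is the XOR game, $P$ and $Z$ are uniform on points $x_1,\dots,x_N$ and $z_1,\dots,z_N$, and $G_{\theta^*}(z_i)=x_i$. The map $\theta\mapsto(G_\theta(z_i))_i$ is a submersion at $\theta^*$, and $\mathcal M_G$ is its local level set. The $N(d+1)$ vectors $\phi_{\omega^*}(x_i)$, $\partial_j\phi_{\omega^*}(x_i)$ are linearly independent.

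*Proof:* In case 1 take $\beta=(0,I)$, so that $\partial_\beta\Lambda=|m|^2$.

In case 2 the map $\psi\mapsto(F_\psi(x_i,x_j))_{i\le j}$ is a submersion at $\psi^*$, which gives (B2). The direction $\beta=(0,\Pi_{\mathcal N})$ is tangent to $\mathcal M_D$, and $\partial_\beta\Lambda=|\Pi_{\mathcal N}m|^2$. By linear independence,
$$\Pi_{\mathcal N}Dm(\theta^*)e=\frac1N\sum_i\Pi_{\mathcal N}D\phi_{\omega^*}(x_i)\,\partial_eG_{\theta^*}(z_i)$$
vanishes only if all $\partial_eG_{\theta^*}(z_i)$ do. This gives (B3). □

The condition in case 1 is the one that [4] places on the generator for the critic with the same features and a zero last layer. For these models, a bilinear head with the linear XOR loss replaces the gradient penalty with no additional condition on the generator.

The proofs of theorems 3.3 and 3.4 are in the supplementary material.

## 4 Conclusions and Future Work

Local stability on singular data does not require a gradient penalty, nor a departure from zero-sum games. Under our assumptions, the game first written down in [2] is already stable, provided its discriminator is left unfactored. No change of losses gives the same guarantee for a scalar one-sample critic.

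The positive theorems are local and assume realizability. In theorem 3.3 the discriminator approaches $\mathcal M_D$, but we do not prove that it converges to one point. For the logistic game, we do not cover trained features together with generator errors along the support. Corollary 3.5 covers that combination only for the linear game. We also make no claim about sample quality, which calls for experiments.

## 5 Supplementary Material

### 5.1 Remarks on the Mechanism and the Assumptions

**Remark 5.1 (*The Dirac problem*).** Let $P=\delta_0$, $Q_\theta=\delta_\theta$ and $F_W(x,y)=x^TWy$ in $\mathbb R^d$. With $\alpha=1-\tanh(\theta^TW\theta)>0$, the flow of the XOR game is
$$\dot\theta=-2\alpha W\theta,\qquad\dot W=\alpha\,\theta\theta^T.$$
The matrix $2W^2+\theta\theta^T$ is conserved, so every run is bounded. Since $\operatorname{tr}\dot W=\alpha|\theta|^2$, the function $|\theta|^2$ is integrable. It is also Lipschitz in time, so $\theta\to0$. The limit discriminator satisfies $W_\infty^2=W_0^2+\frac12\theta_0\theta_0^T$. It thus remains sensitive to samples off the support, as [2] wanted.

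Thus a conserved energy bounds the run, and a monotone quantity stops it from cycling. The monotonicity is the one observed in [9], and it resembles the gain adaptation of [15]. For nonlinear models neither property is exact, and the proofs below control the errors.

**Remark 5.2 (*On (A2)*).** Suppose that $\mathcal M_G=\{\theta^*\}$ and that $S$ is a closed submanifold. Suppose also that the velocity $\partial_eG_{\theta^*}(z)$ is a smooth function $X_e$ of the point $G_{\theta^*}(z)\in S$. Choose smooth functions $f_e$, linear in $e$, that vanish on $S$ and have gradient there equal to the normal component $X_e^\perp$.

If the features span these functions, then $f_e=\langle c_e,\phi\rangle$ with $c_e\in\mathcal N$, and $\langle c_e,Dm(\theta^*)e\rangle=\mathbb E_P|X_e^\perp|^2$. So $\Pi_{\mathcal N}Dm(\theta^*)e=0$ forces $X_e$ to be tangent to $S$, and (A2) follows. At most $\dim\theta$ features are needed for this.

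**Remark 5.3 (*On (B3)*).** It is not enough that each error of the generator be detected by some variation of the discriminator. Take the Dirac problem in $\mathbb R^2=\mathbb C$ with $F_\psi(x,y)=\operatorname{Re}(\bar\psi xy)$. Then $|\nabla_\psi\Lambda|=|\theta|^2$. The flow is $\dot\theta=-2\alpha\psi\bar\theta$, $\dot\psi=\alpha\theta^2$, with a real factor $\alpha>0$. It conserves both $|\theta|^2+2|\psi|^2$ and $\operatorname{Im}(\bar\psi\theta^2)$, so $\theta$ stays away from $0$ on almost every run.

### 5.2 Proofs about Stability of XOR Training

#### 5.2.1 Common estimates

Constants $c,C>0$ and those in $O(\cdot)$ depend only on the model. We choose $h_*$, $\rho_*$ and an auxiliary $\varepsilon$ small in terms of these constants, and then $\delta\le\varepsilon$ small in terms of $\varepsilon$. We may assume $\eta\le\delta\rho$, since otherwise nothing is claimed.

Let $\tau$ be the first time at which $\operatorname{dist}(w_t,K)\ge\rho$. Before that time, $h_t|v|\le\rho$ and $h_t|\xi_t|\le\eta\le\rho$. So the iterates up to time $\tau$, and the segments between them, lie in the $3\rho$-neighbourhood $\mathcal U$ of $K$. All pointwise estimates are made on $\mathcal U$.

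We write $\dot\Phi=\nabla\Phi\cdot v$ and $\int_s^tg=\sum_{s\le i<t}h_i\,g(w_i)$. For the flow these are ordinary integrals, and the error terms in (8) are absent. A smooth function has *order* $j$ if it is $O(\operatorname{dist}(\cdot,K)^j)$. The following stopping argument is standard in local stochastic approximation; see for example [16].

**Lemma 5.4 (*Discretization and noise*)**

Fix finitely many functions of orders $j\in\{1,2,3\}$. With probability at least $1-\eta^2/(\delta\rho)^2$, each of them satisfies, for all finite $t\le\tau$,

$$\Phi(w_t)-\Phi(w_0)=\int_0^t\dot\Phi+O\Big(h_*\sup_{\mathcal U}\|\nabla^2\Phi\|\int_0^t|v|^2\Big)+O(\varepsilon\rho^j). \tag{8}$$

Without noise, (8) holds for every smooth $\Phi$, between any two times up to $\tau$, and without its last term.

Moreover, suppose $\tau=\infty$ and $\int_0^\infty g<\infty$ for a Lipschitz function $g\ge0$. Then $g(w_t)\to0$.

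*Proof:* Taylor's formula gives the first two terms of (8), a remainder $O(\eta^2\sup\|\nabla^2\Phi\|)=O(\delta^2\rho^j)$, and the martingale $\sum_{i<t\wedge\tau}h_i\nabla\Phi(w_i)\cdot\xi_i$. The variance of this martingale is at most $C\rho^{2j-2}\eta^2$. By Doob's inequality, its absolute value ever exceeds $\varepsilon\rho^j$ with probability at most $C\eta^2/(\varepsilon\rho)^2$. A union bound and the choice of $\delta$ give (8).

For the last claim, $|g(w_{i+1})-g(w_i)|\le C'h_i$, where $C'$ may depend on $\nu$ and $g$. If $g(w_t)\ge2\alpha$, then $g\ge\alpha$ over a total step length of at least $\alpha/C'$, so $\int_t^\infty g\ge\alpha^2/C'$. For fixed $\alpha>0$ this is impossible at large $t$. □

From now on we work on the event of lemma 5.4. We write $p$ for the nearest point to $\theta$ on $\mathcal M_G$, and put $e=\theta-p$ and $r=|e|$. The function $r^2$ is smooth near $\mathcal M_G$, with gradient $2e$.

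#### 5.2.2 Proof of theorem 3.3

Put

$$V=\Pi_{\mathcal T}W\Pi_{\mathcal T},\qquad a=|\Pi_{\mathcal N}m|,\qquad b=|V|+r^2+\rho a,\qquad\gamma=|\nabla_\theta L|.$$

On $\mathcal U$ we have $r+|W|\le C\rho$, and (A1) gives $cr\le|m|\le Cr$.

**Lemma 5.5 (*The logistic term*)**

$$|\nabla_WR|\le C(|V|+\rho a+\rho r^2),\qquad|\Pi_{\mathcal N}\nabla_WR|\le Cb(a+b), \tag{9a}$$

$$|\nabla_\theta R|\le C\rho b,\qquad|e\cdot\nabla_\theta R|\le C\rho b(a+b), \tag{9b}$$

$$\langle W,\nabla_WR\rangle\ge c|V|^2. \tag{9c}$$

*Proof:* The map $\Pi_{\mathcal N}Dm(p)$ has constant rank on the compact set $\mathcal M_G$. Hence (A2) gives the uniform bound
$$\big\|\Pi_{\mathcal N}\partial_e[\phi(G_\theta(Z))]_{\theta=p}\big\|_{L^2}\le C|\Pi_{\mathcal N}Dm(p)e|\le C(a+r^2).$$
Also $\Pi_{\mathcal N}\phi(G_p(Z))=0$. By Taylor's formula, at $\theta=p+e$,

$$\|\Pi_{\mathcal N}\phi(G_\theta(Z))\|_{L^2}+\|\Pi_{\mathcal N}\partial_e[\phi(G_\theta(Z))]\|_{L^2}\le C(a+r^2). \tag{10}$$

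Decompose
$$F_W(x,y)=\phi(x)^TV\phi(y)+\phi(x)^T\Pi_{\mathcal N}W\phi(y)+\phi(x)^T\Pi_{\mathcal T}W\Pi_{\mathcal N}\phi(y).$$
Each of $x,y$ is either real or generated, and we regard generated samples as functions of $\theta$. In all four cases, (10) gives
$$\|F_W\|_{L^2}\le C(|V|+\rho a+\rho r^2)\le Cb,\qquad\|\partial_eF_W\|_{L^2}\le C\big(r|V|+\rho(a+r^2)\big)\le C\rho(a+b).$$
Moreover $|\nabla_\theta F_W|\le C\rho$.

We have $\nabla_WR=\iint\tanh(F_W)\,\phi(x)\phi(y)^T\,d(Q_\theta+P)^{\otimes2}$, and $\nabla_\theta R$ is the corresponding integral of $\tanh(F_W)\nabla_\theta F_W$. Now (9a) and (9b) follow from $|\tanh F|\le|F|$, (10) and Cauchy–Schwarz.

For (9c), the integrand $F_W\tanh F_W$ is at least $cF_W^2$. Keep only the part over $P\times P$. There $\mathbb EF_W^2=\operatorname{tr}(V\Sigma V\Sigma)$, where $\Sigma=\mathbb E_P\phi\phi^T$ is positive definite on $\mathcal T$. □

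Since $\dot W=mm^T-\nabla_WR$ and $\dot\theta=-2Dm^TWm+\nabla_\theta R$, we obtain

$$|\dot W|\le Cb,\qquad\gamma\le C\rho(r+b),\qquad|v|^2\le\gamma^2+Cb^2. \tag{11}$$

Remark 5.1 suggests the energy $\frac14r^2+\frac12|W|^2$. For a nonlinear generator, its derivative contains a term of size $|W|r^3$, whereas only $r^4$ will be integrable. Part of this term comes from features that see the generator only at second order. We cancel that part by giving these features extra weight. Let $\Pi_0$ be the orthogonal projector onto $\mathcal N\cap\mathcal E^\perp$, and define

$$E=\tfrac14r^2+\tfrac12|W|^2+\tfrac12|\Pi_0W|^2. \tag{12}$$

**Lemma 5.6 (*Weighted energy*)**

$$\dot E\le-c|V|^2+Cb\gamma+C\rho b(a+b). \tag{13}$$

*Proof:* By lemma 5.5, the derivatives of the three terms of (12) are respectively
$$-\langle Wm,Dm(\theta)e\rangle+O(\rho b(a+b)),\qquad\langle Wm,m\rangle-\langle W,\nabla_WR\rangle,\qquad\langle Wm,\Pi_0m\rangle+O(\rho b(a+b)).$$
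By (9c), it remains to bound $\langle Wm,\zeta\rangle$, where $\zeta=Dm(\theta)e-m-\Pi_0m$.

Put $m_2=\frac12D^2m(p)[e,e]$. Then
$$m=Dm(p)e+m_2+O(r^3),\qquad Dm(\theta)e=Dm(p)e+2m_2+O(r^3).$$
As $\Pi_0Dm(p)=0$, this gives $\zeta=(I-\Pi_0)m_2+O(r^3)$.

The range of $I-\Pi_0$ is $\mathcal T+\mathcal E$. So we can write
$$\zeta=\chi+Dm(\theta)e'+O(r^3),\qquad\chi\in\mathcal T,\qquad|\chi|+|e'|\le Cr^2\le Cb.$$
The constant is uniform because $(\chi,e')\mapsto\chi+Dm(p)e'$ maps onto a fixed space and $\mathcal M_G$ is compact. The three contributions satisfy
$$|\langle Wm,\chi\rangle|\le C(r|V|+\rho a)\,b\le C\rho b(a+b),$$
$$|\langle Wm,Dm(\theta)e'\rangle|=\tfrac12|e'\cdot(\nabla_\theta L+\nabla_\theta R)|\le Cb(\gamma+\rho b),$$
$$|Wm|\,r^3\le C\rho r^4\le C\rho b^2.\qquad\square$$

The energy dissipates only $|V|^2$. We recover the other quantities from three auxiliary functions, in the spirit of hypocoercivity [17]:
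$$\Phi_1=\operatorname{tr}(\Pi_{\mathcal N}W),\qquad\Phi_2=m^T(W-V)m,\qquad\Phi_3=m^TVm.$$
Here $\Phi_1$ is linear and has order $1$, and $E$ has order $2$. The functions $\Phi_2,\Phi_3$ have order $3$, so their Hessians are $O(\rho)$. Fix a finite $t\le\tau$ and put
$$A=\int_0^ta^2,\qquad B=\int_0^tb^2,\qquad\Gamma=\int_0^t\gamma^2,\qquad Y=\rho^2+B.$$

*Errors off the support.* By (9a), $\dot\Phi_1\ge a^2-Cb(a+b)\ge\frac12a^2-Cb^2$. So (8) gives

$$A\le C(\rho+B),\qquad\text{and hence}\qquad\rho\sqrt{AB}\le C\sqrt\rho\,Y. \tag{14}$$

*The generator's speed.* We have $\nabla_\theta\Phi_2=\nabla_\theta L+O(\rho b)$ and
$$|\nabla_W\Phi_2|=|mm^T-\Pi_{\mathcal T}mm^T\Pi_{\mathcal T}|\le C\rho a.$$
By (11), $\dot\Phi_2\le-\frac12\gamma^2+C\rho^2b^2+C\rho ab$. Then (8) gives $\Gamma\le C\rho^3+C\rho\sqrt{AB}+C\rho(\Gamma+B)$. With (14),

$$\Gamma\le C\sqrt\rho\,Y. \tag{15}$$

*Errors along the support.* We have
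$$\dot\Phi_3\ge|\Pi_{\mathcal T}m|^4-Cr^2|\nabla_WR|-Cr|V|\gamma.$$
Here $r|V|\gamma\le C\rho b^2$ by (11), and $r^4\le C|m|^4\le C(|\Pi_{\mathcal T}m|^4+\rho^2a^2)$. Using (9a) and Young's inequality, for small $\rho$ we get
$$\dot\Phi_3\ge cb^2-C(|V|^2+\rho^2a^2).$$
Now (8), (14) and (15) give

$$B\le C\int_0^t|V|^2+C\rho Y. \tag{16}$$

*Conclusion.* Apply (8) to $E$. By (13) and $E(w_0)\le C\varepsilon\rho^2$,
$$E(w_t)+c\int_0^t|V|^2\le C\varepsilon\rho^2+C\sqrt{B\Gamma}+C\rho(\sqrt{AB}+B)+Ch_*(\Gamma+B).$$
Substituting (14)–(16),
$$E(w_t)+cB\le C(\varepsilon+\rho^{1/4}+h_*)(\rho^2+B).$$
For small $\varepsilon,\rho_*,h_*$, this gives $E(w_t)+\frac c2B\le\rho^2/8$.

Since $E\ge\frac14\operatorname{dist}(\cdot,K)^2$, the time $\tau$ is infinite. Therefore $\int_0^\infty b^2\le C\rho^2$, and $\int_0^\infty a^2\le C\rho$ by (14). Lemma 5.4 yields $b\to0$, so $\operatorname{dist}(w_t,\mathcal M)^2=r^2+|V|^2\to0$. □

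#### 5.2.3 Proof of theorem 3.4

Let $\pi(w)=(p,u)$ be the nearest point to $w$ on $\mathcal M$, with $u=\pi_D(\psi)$. Put
$$y=w-\pi(w)=(e,f),\qquad n=|y|,\qquad g(\theta,\psi)=L(\theta,\pi_D(\psi)).$$
For the linear game, $f=0$. The function $g$ and all its $\psi$-derivatives vanish, with their $\theta$-gradients, on $\mathcal M_G$. At each point of $\mathcal M$, the tangent space lies in the kernel of $\nabla^2L$.

By (B1), $g(\cdot,\psi^*)$ and $\nabla_\psi R(\cdot,\psi^*)$ vanish near $\theta^*$. Thus $\nabla^2_{\theta\theta}L$ and $\nabla^2_{\theta\psi}L$ vanish at $w^*$, and are $O(\rho)$ on $\mathcal U$. In the XOR game,
$$\nabla^2_{\psi\psi}L(w^*)[f,f]=-4\,\mathbb E_{P\times P}(\partial_fF_{\psi^*})^2.$$
By (B2), $\nabla^2_{\psi\psi}L$ is therefore uniformly negative definite on the normal spaces of $\mathcal M_D$, at points of $\mathcal M$ near $w^*$.

**Lemma 5.7 (*Motion along the equilibria*)**

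$$|v|\le C(|f|+\rho n),\qquad|\dot\pi|\le Cn^2,\qquad\langle\beta,\dot u\rangle\ge cn^2-C|f|^2. \tag{17}$$

For $\bar u\in\mathcal M_D$ within $O(\rho)$ of $\psi^*$, the energy $E=\frac14n^2+\frac12|u-\bar u|^2$ satisfies

$$\dot E=-\tfrac12\,e\cdot\nabla_\theta g(\theta,\bar u)+\tfrac12\nabla^2_{\psi\psi}L(\pi w)[f,f]+O\big(Er^2+\sqrt E\,|f|\,n\big). \tag{18}$$

*Proof:* We have $\nabla L(w)=\nabla^2L(\pi w)y+O(n^2)$, which gives the first bound. Also $D\pi(w)=\Pi+O(n)$, where $\Pi$ is the tangent projector at $\pi w$. This projector is block diagonal and annihilates $\nabla^2L(\pi w)$, which gives the second bound.

So $\dot u$ is a smooth function of $w$ whose derivative is $O(n)$. At $f=0$ it equals $\nabla_\psi g(\theta,u)$. Hence

$$\dot u=\nabla_\psi g(\theta,u)+O(|f|n). \tag{19}$$

By (B3) and continuity, $\langle\beta,\nabla_\psi g(\theta,u)\rangle\ge cr^2$. The third bound follows by Young's inequality.

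The derivative of $\frac14n^2$ is $\frac12(-e\cdot\nabla_\theta L+f\cdot\nabla_\psi L)$. Expand $\nabla_\theta L$ at $(\theta,u)$ and $\nabla_\psi L$ at $\pi w$. The two terms $\nabla^2_{\theta\psi}L(\pi w)[e,f]$ cancel, leaving
$$-\tfrac12\,e\cdot\nabla_\theta g(\theta,u)+\tfrac12\nabla^2_{\psi\psi}L(\pi w)[f,f]+O(|f|n^2).$$
Let $\Delta=g(\cdot,u)-g(\cdot,\bar u)$. It vanishes with its gradient at $p$, and its third derivatives are $O(|u-\bar u|)$. Together with $\nabla^2_{\psi\psi}g=O(r^2)$, this gives
$$\tfrac12\,e\cdot\nabla\Delta(\theta)=\Delta(\theta)+O(|u-\bar u|r^3),\qquad(u-\bar u)\cdot\nabla_\psi g(\theta,u)=\Delta(\theta)+O(|u-\bar u|^2r^2).$$
Add the derivative of $\frac12|u-\bar u|^2$, computed from (19). The two copies of $\Delta(\theta)$ cancel, and (18) follows. □

*Stability.* Take $\bar u=\psi^*$. The first term of (18) vanishes, so $\dot E\le-c|f|^2+C\rho^2n^2$. For finite $t\le\tau$, put $I=\int_0^tn^2$ and $I_f=\int_0^t|f|^2$. Apply (8) to $E$ and to the coordinates of $\pi(w)-w^*$. By (17), for small $h_*$ and $\rho$,

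$$E(w_t)+cI_f\le C\varepsilon\rho^2+C\rho^2I, \tag{20a}$$

$$I\le C\big(\sqrt{E(w_t)}+I_f+\varepsilon\rho\big), \tag{20b}$$

$$|p_t-p_0|\le C(I+\varepsilon\rho). \tag{20c}$$

Since $E\le C\rho^2$, the first two inequalities give $I\le C\rho+C\rho^2I$, and so $I\le C\rho$. Substituting back gives $E(w_t)+I_f\le C(\varepsilon+\rho)\rho^2$, and then $I\le C\sqrt{\varepsilon+\rho}\,\rho$. With (20c),
$$|w_t-w^*|\le C\sqrt{\varepsilon+\rho}\,\rho<\rho.$$
Hence $\tau=\infty$ and $\int_0^\infty n^2\le C\rho$. By lemma 5.4, $n\to0$.

The increments of $\pi(w_t)$ consist of absolutely summable terms and the increments of an $L^2$-bounded martingale. So $\pi(w_t)$ converges almost surely on our event, and $w_t\to w_\infty=(p_\infty,u_\infty)\in\mathcal M$.

*Exponential rate.* Assume now that there is no noise. The Hessian $H=\nabla^2L(w_\infty)$ may be singular in normal directions, so the rate does not follow from linearization. Put
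$$q=Hy=(q_\theta,q_\psi),\qquad\sigma=\sup_{s\ge t}|w_s-w_\infty|,\qquad I_t=\int_t^\infty n^2,\qquad J_t=\int_t^\infty|q|^2.$$
Note that $\sigma\le2\rho$ and that $\sigma\to0$ as $t\to\infty$. Choose $\lambda\in(0,1]$ no larger than the modulus of any nonzero eigenvalue of $H$. Then $|y\cdot q|\le|q|^2/\lambda$. The number $\lambda$ depends on the run, but the constants $c,C$ below do not.

At all times from $t$ on,

$$v=(-q_\theta,q_\psi)+O(\sigma n),\qquad\dot y=(-q_\theta,q_\psi)+O(\sigma n),\qquad|f|\le C(|q|+\rho n). \tag{21}$$

The first two estimates use $\nabla^2L(\pi w)=H+O(\sigma)$ and (17). The last follows from $f\cdot q_\psi\le-c|f|^2+C\rho n|f|$.

We first bound $J_t$ from above. The vector $q$ lies in the range of $H$, so $q_\psi$ is normal to $\mathcal M_D$ at $u_\infty$. Fix a constant $\kappa$ with $\kappa H_{\psi\psi}[q_\psi,q_\psi]\le-2|q_\psi|^2$, and let $\Phi=\frac12y\cdot q+\frac\kappa2|q|^2$. The mixed blocks of $H$ cancel in its derivative:
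$$\dot\Phi=-|q_\theta|^2+|q_\psi|^2+\kappa\big(H_{\psi\psi}[q_\psi,q_\psi]-H_{\theta\theta}[q_\theta,q_\theta]\big)+O(\sigma n|q|)\le-\tfrac12|q|^2+C\sigma^2n^2.$$
By (8) and (21), $J_t\le C|\Phi(w_t)|+C\sigma^2I_t$. In particular $J_t\le C\sigma^2$.

Applying (8) to $\langle\beta,u\rangle$, with (17) and (21), gives

$$I_t\le C(|u_t-u_\infty|+J_t)\le C\sigma. \tag{22}$$

Consequently, for a constant $C_1$,

$$J_t\le C|q_t|^2/\lambda+C_1\sigma^3. \tag{23}$$

It remains to absorb $\sigma^3$. Use the energy $E$ with $\bar u=u_\infty$. For $s\ge t$, (8), (17) and (22) give
$$|p_s-p_\infty|\le CI_s\le C\big(\sqrt{E(w_s)}+\sigma^2\big).$$
Thus $\sigma^2\le C\sup_{s\ge t}E(w_s)$.

Because $g(\cdot,\psi^*)=0$, the third derivatives of $g(\cdot,u_\infty)$ are $O(\rho)$. Therefore
$$e\cdot\nabla_\theta g(\theta,u_\infty)=H_{\theta\theta}[e,e]+O(\rho\sigma r^2).$$
Also $H_{\theta\theta}[e,e]-H_{\psi\psi}[f,f]=y\cdot q-2f\cdot q_\psi$. So (18) and (21) give
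$$-\dot E\le C|q|^2/\lambda+C\rho n|q|+C\rho\sigma n^2.$$
The right side also bounds $|v|^2$, up to a constant. Apply (8) from any $s\ge t$ to $\infty$, and use (22) and Cauchy–Schwarz:
$$\sigma^2\le CJ_t/\lambda+C\rho\sqrt{\sigma J_t}+C\rho\sigma^2.$$
Absorb the last term, multiply by $\sigma$, and apply Young's inequality to $\rho\sqrt{\sigma^3J_t}$. This yields

$$\sigma^3\le C(\sigma/\lambda+\rho^2)\,J_t. \tag{24}$$

For small $\rho_*$ and all large $t$, (24) gives $C_1\sigma^3\le J_t/2$. Then (23) gives $|q_t|^2\ge c\lambda J_t$. For a constant step size $h$,
$$J_{t+1}=J_t-h|q_t|^2\le(1-c\lambda h)J_t,$$
and for the flow $dJ_t/dt\le-c\lambda J_t$. So $J_t$ decays exponentially, and by (24) so does $|w_t-w_\infty|$. □
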